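# Coalition-stable marriage with bids, in time polylogarithmic in the number of bids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Digulescu showed that colluding "boys" in the stable marriage game arrive at a unique coalition-stable matching. He gave an $O(n^3)$ algorithm for it and extended both results to proposals that carry a bid. Later algorithms take time linear in the number of possible proposals. With $n$ boys, $n$ girls and $L$ possible bids per pair, that number is $n^2L$, which is exponential in the length of a bid. We compute the coalition-stable matching exactly in expected time $O(n^4\log^2(nL))$, or deterministically in time $O(n^5\log^2(nL))$. Preferences must be strict and monotone in the bid, but are otherwise arbitrary and are read only through comparisons. The same bounds hold for the number of queries when girls may keep several boys, using substitutable and size-monotone choice functions. For such girls we also give an algorithm with $O(n^2L)$ choice queries. Our main step finds the boy-optimal stable matching with bids in expected $O(n^3\log^2(nL))$ queries. It shows that this matching is certified by at most $2n$ proposals, which Clarkson's reweighting method can locate.

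## 1. OVERVIEW AND MOTIVATION

*Introduction*

An instance of the marriage problem with bids has the following parts:

- A set $B$ of boys and a set $G$ of girls, each of size at most $n$, where $n\ge2$.
- The set $E=B\times G\times\{1,\dots,L\}$ of **offers**. Offer $(b,g,t)$ is a proposal by boy $b$ to girl $g$ with bid $t$.
- For each boy, a strict order over his offers and staying single. With any one girl, he prefers higher bids.
- For each girl, a rule for choosing among the offers she receives. From any one boy, she prefers lower bids.

A **one-slot** girl has a strict order over her offers and staying single, and takes the best option available. One-slot girls with $L=1$ give the classical problem.

The coalition-stable matching is obtained by iteration. Run the Gale-Shapley algorithm and find a *hopeless* boy, such as one whom nobody challenged at his partner. He cannot gain from collusion, so he keeps his outcome and withdraws his other offers. Then repeat. With bids, even one run can be very long.

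**Example 1.1 (a bidding war)**

Take three boys and three one-slot girls. Everybody prefers every offer to staying single. Preferences, in descending order, are:

| Player | Order |
|---|---|
| each boy | $(g_1,L),(g_2,L),(g_1,L-1),(g_2,L-1),\dots,(g_1,1),(g_2,1),(g_3,L),\dots,(g_3,1)$ |
| each girl | $(b_1,1),(b_2,1),(b_3,1),(b_1,2),(b_2,2),(b_3,2),\dots$ |

The Gale-Shapley matching is $\{(b_1,g_1,1),(b_2,g_2,1),(b_3,g_3,L)\}$. Before reaching it, $b_3$ is refused $2L$ times, alternately by $g_1$ and $g_2$.

*Prior works*

Deferred acceptance comes from [1 - College Admissions and the Stability of Marriage, D. Gale, L. S. Shapley, 1962]. The result we improve is Theorem 3.21, with Algorithm 3.22, of [2 - Strategic play in stable marriage problem, M. Digulescu, 2016]. Sections 6 and 7 of [2] extend it to girls with several slots and to bids. The algorithm runs Gale-Shapley up to $n$ times, so with $L$ bids it makes $O(n^3L)$ proposals.

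Without bids, this matching is the full-consent outcome of the mechanism in [3 - School Choice with Consent, O. Kesten, 2010]. Its description by repeated elimination appears in [4 - A new perspective on Kesten's school choice with consent idea, Q. Tang, J. Yu, 2014] and [5 - On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm, K. Bando, 2014]. The theory was extended to substitutable, size-monotone choice functions in [6 - (Il)legal Assignments in School Choice, L. Ehlers, T. Morrill, 2020].

Faster algorithms eliminate rotations instead of restarting Gale-Shapley. This approach is taken in [7 - A Polynomial-Time Algorithm to Find von Neumann-Morgenstern Stable Matchings in Marriage Games, J. Wako, 2010], and independently, with time $O(n^2)$, in [8 - Farsighted Collusion in Stable Marriage Problem, M. Digulescu, 2019]. The strongest such result we know is [9 - Legal Assignments and fast EADAM with consent via classical theory of stable matchings, Y. Faenza, X. Zhang, 2018]. It takes time linear in the number of possible proposals, for girls described by a ranking and a quota. All these methods walk along preference lists, so with bids their cost grows linearly in $L$.

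Stable matching with bids goes back to [10 - Job Matching with Heterogeneous Firms and Workers, V. Crawford, E. Knoer, 1981] and [11 - Job Matching, Coalition Formation, and Gross Substitutes, A. Kelso, V. Crawford, 1982]. We use the framework of [12 - Matching with Contracts, J. Hatfield, P. Milgrom, 2005]. The procedures in these papers also move one bid at a time.

For one-to-one markets with continuous prices, quasi-linear utilities lead to the assignment problem. Explicit piecewise linear utilities are handled in polynomial time in [13 - An Expressive Mechanism for Auctions on the Web, P. Dütting, M. Henzinger, I. Weber, 2011]. For general utilities there is a recursion over submarkets in [14 - Competitive Equilibria in Two-Sided Matching Markets with General Utility Functions, S. Alaei, K. Jain, A. Malekian, 2016]. For arbitrary monotone preferences we know of no earlier algorithm polynomial in $n$ and $\log L$, even for the Gale-Shapley matching.

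*Overview of this paper*

Section 2 defines the coalition-stable matching and proves its basic properties. This material is essentially known from [2, 4, 6, 12]. Sections 3 and 4 contain the new bounds:

| Task | Earlier methods | This paper |
|---|---|---|
| Coalition-stable matching with bids | $O(n^3L)$ proposals; still linear in $L$ with rotations | $O(n^4\log^2(nL))$ expected queries (Theorem 3.6) |
| Gale-Shapley matching with bids | $O(n^2L)$ proposals | $O(n^3\log^2(nL))$ expected queries (Theorem 3.6) |
| Coalition-stable matching with choice functions, $L=1$ | $O(n^3)$ choice queries by repeated runs | $O(n^2)$ choice queries (Theorem 4.1) |

All three hold under Assumptions 2.1 and 2.2. The first improves on $n^2L$ once $L$ exceeds the order of $n^2\log^2(nL)$. For one-slot girls with $L=1$ we do not improve on $O(n^2)$, which Section 5 shows to be optimal. Section 5 also shows that size monotonicity is needed for a bound polylogarithmic in $L$. Section 6 gives applications.

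The reweighting scheme and its analysis come from [15 - Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, K. Clarkson, 1995]. The conditions it needs were isolated in [16 - Violator Spaces: Structure and Algorithms, B. Gärtner, J. Matoušek, L. Rüst, P. Škovroň, 2008]. We show that the Gale-Shapley matching, taken together with suitable runner-up offers, meets these conditions in dimension at most $2n$. We also show how to run the scheme without listing the offers.

*Motivation*

In a tender, the number of firms is modest while the number of possible prices is huge. Budgets, taxes and risk make preferences nonlinear in the price. An algorithm for such a market should depend on the number of digits in a price, and should not need a formula for the preferences.

## 2. PRELIMINARIES

We write $Y+f$ for $Y\cup\{f\}$ and $Y-e$ for $Y\setminus\{e\}$. As an outcome for a boy, $\varnothing$ means staying single.

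**Assumption 2.1 (boys)**

Each boy $b$ has a strict total order $\succ_b$ on his offers and $\varnothing$. If $t>t'$, then $(b,g,t)\succ_b(b,g,t')$. An offer is *acceptable* to him if he prefers it to $\varnothing$.

**Assumption 2.2 (girls)**

From each set $Y$ of offers addressed to her, girl $g$ chooses a subset $C_g(Y)$. For all $Y'\subseteq Y$:

- **(G1)** *Substitutability:* $C_g(Y)\cap Y'\subseteq C_g(Y')$.
- **(G2)** *Size monotonicity:* $|C_g(Y')|\le|C_g(Y)|$.
- **(G3)** *Lower bids first:* if $(b,g,t')\in Y$ and $t'<t$, then $(b,g,t)\notin C_g(Y)$.

*Discussion*: One-slot girls satisfy all three conditions. For any $Y\subseteq E$, let $C(Y)$ be the union of the girls' choices from their parts of $Y$. Then $C$ also satisfies (G1)–(G3).

**Observation 2.3 (rejected offers are irrelevant)**

If $C(Y)\subseteq Y'\subseteq Y$, then $C(Y')=C(Y)$.

*Proof*: By (G1), $C(Y)\subseteq C(Y')$. By (G2), the inclusion cannot be strict. ∎

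**Cost Model 2.4**

A *query* is a comparison in one boy's order or an evaluation of one $C_g$. Running time is measured on a RAM with $O(\log(nL))$-bit words, and a query is charged the length of its argument. We let $q\ge1$ bound the number of offers any girl chooses. For one-slot girls $q=1$, and $C_g(Y)$ can be evaluated with $|Y|$ comparisons.

**Definition 2.5 (matchings and stability)**

A **matching** is a set $M$ of acceptable offers, at most one per boy, with $C(M)=M$. The outcome of boy $b$ is written $M(b)$. We write $M'\succeq M$ if $M'(b)\succeq_b M(b)$ for every boy $b$.

For $M\subseteq H\subseteq E$, let
$$D_H(M)=\{f\in H:\ f\succeq_b M(b),\text{ where } b \text{ is the boy of } f\}.$$
The matching $M$ is **stable in $H$** if $C(D_H(M))=M$.

*Discussion*: By (G1) and Observation 2.3, this is the usual condition: no $f\in H$ satisfies both $f\succ_b M(b)$ and $f\in C(M+f)$.

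**Lemma 2.6 (Gale-Shapley matching [1, 12])**

Every $H\subseteq E$ has a stable matching $GS(H)$ such that $GS(H)\succeq M'$ for all $M'$ stable in $H$. Given the boys' sorted lists, it can be found with at most $|H|$ choice queries, each on at most $q+1$ offers.

*Proof*: While some boy has no offer held and has an unused acceptable offer in $H$, he makes the best such offer $f$. The girl chooses from the offers she holds together with $f$.

Let $P$ be the set of offers made before $f$. By (G1), $C(P+f)\subseteq C(P)+f$, so Observation 2.3 gives $C(C(P)+f)=C(P+f)$. Thus the held offers are always the choice from all offers made. At the end they form a matching $M$, and the offers made are exactly $D_H(M)$. Hence $M$ is stable.

Let $M'$ be stable in $H$. As long as $P\subseteq D_H(M')$, (G1) shows that no offer of $M'$ is rejected, so the next offer also lies in $D_H(M')$. Therefore $M\succeq M'$. ∎

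**Definition 2.7 (reserves, pointers and hopeless boys)**

Let $M$ be stable in $H$, let $D=D_H(M)$, and let $e\in M$. By (G1) and (G2), $C(D-e)$ consists of $M-e$ and at most one further offer.

If that further offer exists, it is the **reserve** $r(e)$ of $e$, and the boy of $e$ **points to** the boy of $r(e)$. A boy who points to nobody is **hopeless**. Such a boy is either single or holds an offer with no reserve.

*Discussion*: The reserve is addressed to the same girl as $e$. It lies in $D\setminus M$, so its boy strictly prefers it to his outcome. A boy can point to himself, through a higher bid.

**Lemma 2.8 (hopeless boys cannot improve)**

Let $M$ be stable in $H$.

(a) Every matching $M'\subseteq H$ with $M'\succeq M$ matches the same boys as $M$, and gives every hopeless boy the same outcome.

(b) If $M\subseteq H'\subseteq H$, then $M$ is stable in $H'$, and so $GS(H')\succeq M$. Every boy hopeless at $M$ in $H$ is hopeless at $GS(H')$ in $H'$, with the same outcome.

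*Proof*: Put $D=D_H(M)$.

(a) We have $M'\subseteq D$, so $|M'|=|C(M')|\le|C(D)|=|M|$. Every boy matched in $M$ is matched in $M'$, so the matched boys coincide. Suppose $e\in M$ has no reserve and $e\notin M'$. Then $M'\subseteq D-e$, giving $|M'|\le|C(D-e)|=|M|-1$, a contradiction.

(b) Since $M\subseteq D_{H'}(M)\subseteq D$, Observation 2.3 gives stability. Apply (a) to $M'=GS(H')$, and put $D'=D_{H'}(M')\subseteq D$. If $e\in M$ had no reserve, then $e\in M'$ and $|C(D'-e)|\le|C(D-e)|=|M'|-1$. So $e$ still has no reserve. ∎

**Lemma 2.9 (pointer cycles)**

Let $M$ be stable in $H$.

(a) If the pointers contain a cycle, replacing the offers of its boys by their reserves gives a matching stable in $H$. Each boy on the cycle strictly improves.

(b) $M=GS(H)$ if and only if there is no cycle. A boy pointing to himself counts as a cycle.

*Proof*: Put $D=D_H(M)$.

(a) Let $Z\subseteq M$ be the offers of the boys on the cycle, and let $M'=(M\setminus Z)\cup r(Z)$. Each of these boys gets exactly one new offer, which he strictly prefers. Hence $|M'|=|M|$, and $D'=D_H(M')$ satisfies $M'\subseteq D'\subseteq D\setminus Z$.

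The offers of $M\setminus Z$ are chosen from $D$, and each $r(e)$ with $e\in Z$ is chosen from $D-e$. By (G1), all are chosen from $D'$. By (G2), $|C(D')|\le|M|$, so $C(D')=M'$. Finally, $C(M')=M'$ by (G1).

(b) By (a), $GS(H)$ has no cycle. Conversely, suppose $M'=GS(H)\ne M$, and put $D'=D_H(M')\subseteq D$. Let $U\neq\emptyset$ be the set of boys who strictly prefer $M'$. By Lemma 2.8(a), each $b\in U$ holds an offer $e\in M$ that has a reserve. Also $D'\subseteq D-e$.

Let $b'$ be the boy of $r(e)$, and suppose $b'\notin U$. Then $r(e)\succ_{b'}M(b')=M'(b')$, so $r(e)\in D'\setminus M'$. But (G1) gives $r(e)\in C(D')=M'$, a contradiction. Thus every boy in $U$ points into $U$, and there is a cycle. ∎

*Discussion*: These cycles are the rotations of classical stable matching theory, as used in [7, 8, 9].

**Definition 2.10 (coalition-stable matching)**

Start with $A_1=E$ and all boys unsettled. In iteration $i$, let $M_i=GS(A_i)$ and choose a nonempty set of unsettled hopeless boys. **Settle** each chosen boy $b$ by deleting all his offers other than $M_i(b)$. The remaining offers form $A_{i+1}$.

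Stop when all boys are settled. The last $M_i$ is the **coalition-stable matching** $M_c$.

*Discussion*: For one-slot girls this is Algorithm 3.22 of [2]. An offer of $M_i$ has no reserve exactly when no other boy made its girl an offer she would take over staying single, because self-pointers are excluded by Lemma 2.9. The set of offers made only shrinks in later iterations. It therefore makes no difference whether the settled pair stays in the instance or is removed, as it is in [2].

**Theorem 2.11 (existence, uniqueness and optimality)**

Under Assumptions 2.1 and 2.2, the procedure ends within $n$ iterations, and $M_c$ does not depend on the choices made. Moreover $M_1\preceq M_2\preceq\dots\preceq M_c$. If $b$ is settled in iteration $i$, every matching $N\succeq M_i$ has $N(b)=M_c(b)$. In particular, $M_c$ is Pareto optimal for the boys.

*Proof*: Since $M_i\subseteq A_{i+1}\subseteq A_i$, Lemma 2.8(b) gives $M_{i+1}\succeq M_i$. So a settled boy keeps his outcome. He has no other offer, and hence nobody points to him.

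Follow pointers from any unsettled boy. By Lemma 2.9(b) the walk ends, and it ends at an unsettled hopeless boy. Thus each iteration can be carried out and settles at least one boy.

By Lemma 2.8(b), settling one boy leaves every other hopeless boy hopeless, with the same outcome. Hence a set of boys can be settled one at a time, and any two available settlements lead to the same state in either order. Induction on the number of unsettled boys gives uniqueness.

Let $N\succeq M_i$. We have $N\subseteq A_1$. If $N\subseteq A_j$ with $j\le i$, then $N\succeq M_j$, so by Lemma 2.8(a) $N$ agrees with $M_j$ on the boys settled in iteration $j$. Hence $N\subseteq A_{j+1}$. This proves the claim about $b$. Taking $N\succeq M_c$ gives $N=M_c$. ∎

*Discussion*: Under the behavioural assumptions of [2], $M_i$ lists what each boy is guaranteed in iteration $i$. The theorem says that a boy settled then can receive more only if somebody accepts less than that guarantee. This is the sense in which $M_c(b)=\mathrm{Opt}(b)$ in Theorem 3.21 of [2].

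## 3. MAIN RESULT AND ALGORITHM

We will solve small samples of offers and use the answers to improve the sampling. Checking a sample's answer for blocking offers is not enough, since a stable matching need not be boy-optimal. We also check whether some offer would change a reserve.

**Definition 3.1 (profiles, witnesses and objections)**

Let $H\subseteq E$, $M=GS(H)$ and $D=D_H(M)$.

- The **profile** of $H$ is $M$ together with the partial map $e\mapsto r(e)$.
- The **witness** $K(H)$ consists of the offers of $M$ and their reserves. Thus $K(H)\subseteq H$ and $|K(H)|\le2n$.
- The **test sets** are $M$ and the sets $C(D-e)$ for $e\in M$.
- An offer $f\in E$ of boy $b$ **objects to $H$** if $f\succ_b M(b)$ and some test set $Y$ satisfies $f\notin Y$ and $f\in C(Y+f)$.

*Discussion*: The profile determines the test sets, and hence the objections. For a one-slot girl, an offer objects when its boy prefers it to his outcome and she prefers it to her reserve, or to staying single if she has no reserve.

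**Lemma 3.2 (witness lemma)**

(a) No offer of $H$ objects to $H$.

(b) If $K(H)\subseteq H'\subseteq H$, then $H'$ and $H$ have the same profile.

(c) If $H\subseteq H'$ and no offer of $H'$ objects to $H$, then $H'$ and $H$ have the same profile.

*Proof*: Keep $M$ and $D$ from Definition 3.1. Let $e$ range over $M$ and an extra symbol $*$, whose removal from a set changes nothing. The test sets are then $Y_e=C(D-e)$, with $Y_*=M$.

(a) Let $f\in H$ with $f\succ_b M(b)$. Then $f\in D\setminus M$, so $Y_e\subseteq Y_e+f\subseteq D-e$ for every $e$. By Observation 2.3, $C(Y_e+f)=Y_e$, and $f$ does not object.

For (b) and (c), put $D'=D_{H'}(M)$. It suffices to prove
$$C(D'-e)=Y_e\quad\text{for every } e.\tag{1}$$
Indeed, (1) says that $M$ is stable in $H'$ with unchanged reserves. Its pointers still have no cycle, so $M=GS(H')$ by Lemma 2.9(b).

(b) We have $Y_e\subseteq K(H)-e\subseteq D'-e\subseteq D-e$. Observation 2.3 gives (1).

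(c) Let $f\in D'\setminus D$, with boy $b$. Then $f\notin H$, so $f\succ_b M(b)$ and $f\notin Y_e$. Since $f$ does not object, $f\notin C(Y_e+f)$. As $Y_e+f\subseteq D'-e$, (G1) gives $f\notin C(D'-e)$. Therefore
$$C(D'-e)\subseteq D-e\subseteq D'-e,$$
and Observation 2.3 gives (1). ∎

**Lemma 3.3 (a wrong sample meets an objection from the true witness)**

Let $H\subseteq A\subseteq E$. If some offer of $A$ objects to $H$, then some offer of $K(A)$ does.

*Proof*: Suppose no offer of $K(A)$ objects to $H$. By Lemma 3.2(a) and (c), $H\cup K(A)$ has the profile of $H$. By Lemma 3.2(b), it also has the profile of $A$. So the same offers object to $H$ and to $A$. By Lemma 3.2(a), none of them lies in $A$. ∎

**Lemma 3.4 (random samples meet few objections)**

Give the offers of a nonempty set $A$ positive weights $w$. Let $H$ be the set obtained from $s$ independent draws with probabilities proportional to $w$. Let $V$ be the set of offers of $A$ that object to $H$. Then
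$$\mathbb E\,[w(V)]\le\frac{2n}{s+1}\,w(A).$$

*Proof*: We use the standard symmetry argument; see [17 - A Simple Sampling Lemma, B. Gärtner, E. Welzl, 2001]. Draw $f_1,\dots,f_{s+1}$. Let $S$ be the set of all drawn offers, and let $H_i=\{f_j:j\ne i\}$.

If $K(S)\subseteq H_i$, then $f_i$ does not object to $H_i$, by Lemma 3.2(b) and (a). The inclusion fails only when $f_i$ belongs to $K(S)$ and was drawn exactly once. This happens for at most $2n$ indices.

By symmetry, $f_{s+1}$ objects to $H_{s+1}$ with probability at most $2n/(s+1)$. That probability equals $\mathbb E[w(V)]/w(A)$. ∎

**Lemma 3.5 (objecting bids form intervals)**

For each pair $(b,g)$, the bids $t$ such that $(b,g,t)$ objects to $H$ form an interval, possibly empty. Given the profile of $H$, all these intervals can be found with $O(n^2\log(2L))$ queries, each on at most $q+1$ offers.

*Proof*: By Assumption 2.1, the bids with $(b,g,t)\succ_b M(b)$ form a final segment of $\{1,\dots,L\}$.

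Fix a test set $Y$. Suppose $f=(b,g,t)$ satisfies $f\notin Y$ and $f\in C(Y+f)$. We show that $f'=(b,g,t')$ satisfies the same conditions whenever $t'<t$.

First, $f'\notin Y$, since otherwise (G3) would reject $f$ from $Y+f$. Now suppose $f'\notin C(Y+f')$. Then the choice from $Y+f+f'$ excludes $f'$ by (G1), and excludes $f$ by (G3). Observation 2.3 gives $C(Y+f)=C(Y+f+f')$, contradicting $f\in C(Y+f)$.

Thus each test set admits an initial segment of bids. The union of these segments is an initial segment, and its intersection with the boy's final segment is an interval.

Each segment is found by binary search. If $g$ holds $k_g$ offers in $M$, the test sets have at most $k_g+1$ different restrictions to her offers. The number of searches is therefore at most $\sum_{b,g}(k_g+2)\le3n^2$. ∎

**Theorem 3.6 (main result)**

Under Assumptions 2.1 and 2.2, the coalition-stable matching $M_c$ can be computed exactly:

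- by a randomized algorithm that is always correct and makes $O(n^4\log^2(nL))$ queries in expectation;
- by a deterministic algorithm that makes $O(n^5\log^2(nL))$ queries.

For the Gale-Shapley matching $GS(E)$, both bounds are smaller by a factor $n$. In Cost Model 2.4, the running times are $O(q)$ times the stated bounds. In particular, for one-slot girls the stated bounds are also bounds on time and on comparisons.

**Algorithm 3.7**

The routine Solve takes a set $A$ of offers in which the bids of each pair form an interval. It returns the profile of $A$.

**1**: Solve($A$) {
**2**: If $A$ is empty, return the empty profile. Otherwise give every offer of $A$ weight 1.
**3**: Repeat {
**4**: Draw $24n^2$ offers from $A$, independently and in proportion to weight. Let $H$ be the set drawn.
**5**: Compute the profile of $H$.
**6**: Let $V$ be the set of offers of $A$ that object to $H$, stored as one interval per pair.
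**7**: If $V$ is empty, return the profile of $H$.
**8**: If $w(V)\le w(A)/(6n)$, double the weight of every offer of $V$.
**9**: } }

The main routine is:

**10**: Set $A\leftarrow E$ and mark all boys unsettled.
**11**: While some boy is unsettled {
**12**: Obtain $M=GS(A)$ and its reserves from Solve($A$).
**13**: Settle all unsettled hopeless boys, deleting from $A$ their offers outside $M$.
**14**: }
**15**: Output $M$.

*Proof*:

If Solve returns in line 7, its answer is the profile of $A$ by Lemma 3.2(c). In the main routine, each pair retains all its bids, one bid or none, so every call has a valid argument. Lines 10–15 carry out Definition 2.10. They output $M_c$ after at most $n$ calls, and the first call gives $GS(E)$.

Consider one call, with $m=|A|\le n^2L$. Suppose line 8 has doubled weights $T\ge1$ times. By Lemma 3.3, each doubling includes an offer of the fixed set $K(A)$. This set has at most $2n$ offers, so one of them has weight at least $2^{T/(2n)}$.

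Each doubling multiplies the total weight by at most $1+1/(6n)$. Hence
$$2^{T/(2n)}\le w(A)\le m\exp\!\big(T/(6n)\big).$$
Since $\ln2-\tfrac13>\tfrac13$, it follows that
$$T\le6n\ln m\qquad\text{and}\qquad w(A)\le m^2.\tag{2}$$

Whatever the current weights are, Lemma 3.4 gives $\mathbb E[w(V)]\le w(A)/(12n)$. By Markov's inequality, each pass through the loop returns or doubles with probability at least $1/2$. The expected number of passes is at most $2(6n\ln m+1)$.

*Complexity analysis*:

Put $\lambda=\log_2(nL)$. Number the offers of $A$ from 1 to $m$, first by pair and then by bid. Only the starting number of each pair is stored. The set $V$ is then a union of at most $n^2$ ranges.

Keep the weights in a balanced binary tree over $\{1,\dots,m\}$, creating each node only when it is first visited. A node stores the weight of its range and a multiplier not yet passed to its children. This supports three operations in time $O(\lambda)$ each:

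- summing a range;
- doubling a range;
- finding the first position at which the cumulative weight reaches a given value.

The last operation turns a uniform random integer into a weighted draw. By (2), all stored numbers fit in $O(1)$ words. Lines 4 and 8 thus take expected time $O(n^2\lambda)$.

In line 5, sorting the boys' sampled offers takes $O(|H|\lambda)$ comparisons. Lemma 2.6 then uses at most $|H|$ choice queries. The reserves need at most $n$ more queries, whose arguments have total length at most $q|H|$. Line 6 uses Lemma 3.5 and intersects each interval with the bids present in $A$.

A pass therefore costs $O(n^2\lambda)$ queries and $O(qn^2\lambda)$ expected time. A call has $O(n\lambda)$ passes in expectation, which proves the randomized bounds.

*Deterministic version*:

Replace line 4 as follows. For each pair whose offers have total weight $W>0$, and each $j=1,\dots,6n$, put into $H$ the lowest bid at which the pair's cumulative weight reaches $jW/(6n)$. Any interval of that pair's bids avoiding these points has weight at most $W/(6n)$.

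By Lemmas 3.5 and 3.2(a), the pair's objecting bids form such an interval. Summing over pairs gives $w(V)\le w(A)/(6n)$. So every pass returns or doubles, and (2) allows at most $6n\ln m+1$ passes.

Now $|H|\le6n^3$, so a pass costs $O(n^3\lambda)$ queries and $O(qn^3\lambda)$ time. This completes the proof of Theorem 3.6. ∎

*Discussion*: Replacing Clarkson's random sample by a set that meets every heavy range follows [18 - Almost Optimal Set Covers in Finite VC-Dimension, H. Brönnimann, M. Goodrich, 1995]. Here the ranges are intervals, so quantiles suffice.

**Example 3.8**

In Example 1.1, the reserve of $(b_1,g_1,1)$ is $(b_2,g_1,1)$, and the reserve of $(b_2,g_2,1)$ is $(b_3,g_2,1)$. The offer $(b_3,g_3,L)$ has none. These five offers form $K(E)$, however large $L$ is.

The sample $H=\{(b_1,g_1,L),(b_2,g_2,L),(b_3,g_3,L)\}$ has $GS(H)=H$ and no reserves. The witness offer $(b_3,g_2,1)$ objects to it, as Lemma 3.3 predicts.

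The main routine settles $b_3$, then $b_2$, then $b_1$. It outputs the same three couples as Gale-Shapley, all at bid $L$.

## 4. THE CASE OF FEW BIDS

For small $L$, it is cheaper to walk along the lists. The rotation walk of [7, 8, 9] extends to every girl satisfying Assumption 2.2. The reason is that substitutability keeps pointers valid while other offers are withdrawn.

**Theorem 4.1**

Under Assumptions 2.1 and 2.2, given the boys' sorted lists, $M_c$ can be computed deterministically with $O(n^2L)$ choice queries.

**Algorithm 4.2**

**1**: Set $A\leftarrow E$ and $M\leftarrow GS(E)$, using Lemma 2.6. Start with an empty path.
**2**: While some boy is unsettled {
**3**: If the path is empty, put any unsettled boy on it.
**4**: Let $b$ be the last boy on the path. Find his pointer at $M$ in $A$.
**5**: If he has none, settle him at $M(b)$ and remove him from the path.
**6**: Otherwise, if he points to a boy off the path, append that boy.
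**7**: Otherwise, apply Lemma 2.9(a) to the cycle just closed and remove its boys from the path.
**8**: }
**9**: Output $M$.

*Proof*: We maintain three invariants:

- $A$ arises from a partial run of Definition 2.10.
- $M$ is stable in $A$ and gives every settled boy his settled outcome.
- The path consists of distinct unsettled boys, each pointing to the next.

In line 5, Lemma 2.8(b) shows that $b$ is also hopeless at $GS(A)$, with the same outcome. The settlement is therefore permitted, and $M$ remains stable by the same lemma. In line 6, the appended boy is unsettled, since settled boys have no offer outside $M$. Line 7 preserves stability by Lemma 2.9(a).

It remains to check the pointers on the shortened path after lines 5 and 7. Both lines shrink $D=D_A(M)$ to some set $D'$. Let $b'$ and $b''$ be consecutive boys still on the path, and let $e=M(b')$. Their outcomes and available offers are unchanged, so $r(e)\in D'-e$ and $r(e)$ is outside the new matching. By (G1), $r(e)\in C(D'-e)$. Thus $b'$ still points to $b''$.

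When all boys are settled, $M=M_c$ by Theorem 2.11.

*Complexity analysis*: Line 1 uses at most $n^2L$ queries. A boy leaves the path only when he is settled or strictly improves, so there are at most $n+n^2L$ removals. There are at most $n$ more insertions than removals at any time. Each pass makes at most one query and performs an insertion or a removal. ∎

*Discussion*: This theorem counts queries only, and their arguments may be long. If the boys' lists are not given, merging produces them with $O(n^2L\log n)$ comparisons.

## 5. VARIATIONS TO THE MODEL AND LOWER BOUNDS

*Girls with several slots*

Suppose a girl has $q$ slots and ranks individual offers as a one-slot girl does. She considers each boy's lowest offer and keeps the best $q$ of those she finds acceptable, or all of them if there are fewer.

An offer is then chosen exactly when it is acceptable, is its boy's lowest, and is beaten by offers of fewer than $q$ other boys. This gives (G1) and (G3). The number chosen is the smaller of $q$ and the number of boys with an acceptable offer, which gives (G2). Both algorithms therefore apply.

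*Lower bounds*

**Observation 5.1**

For $n$ boys and $n$ one-slot girls, every deterministic comparison algorithm for $M_c$ needs, in the worst case, at least $n(n-1)/2$ comparisons when $L=1$. For general $L$, it needs at least $n\log_2L$.

*Proof*: For the first bound, let all offers be acceptable and let every boy rank the girls $g_1,\dots,g_n$ in this order. Under Gale-Shapley, each $g_i$ gets her favourite among the boys not taken by earlier girls. This matching is also $M_c$, because the boys' ranks have the same sum in all perfect matchings.

Each of the $n-i$ boys matched to later girls must lose some comparison in the order of $g_i$. Otherwise he could be moved to the top of her list, changing the output without changing any answer. Summing over $i$ gives the bound.

For the second bound, let $b_i$ accept only offers to $g_i$, and let $g_i$ accept his bids only up to an unknown $c_i\in\{1,\dots,L\}$. Then $M_c(b_i)=(b_i,g_i,c_i)$, so there are $L^n$ possible outputs. ∎

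*Dropping size monotonicity*

**Observation 5.2**

If (G2) is replaced by the conclusion of Observation 2.3, computing $GS(E)$ can require $\Omega(L)$ queries, even with two boys and one girl. This also holds in expectation for randomized algorithms that are always correct.

*Proof*: The proof of Lemma 2.6 still applies, so $GS(E)$ is defined. Let both boys accept all their offers. The girl ranks offers in the order
$$(b_1,1),(b_2,1),(b_1,2),(b_2,2),\dots$$
Fix a hidden $\tau\in\{1,\dots,L-1\}$. She chooses her best available offer. If it is $(b_2,\tau)$, she also chooses $(b_1,\tau+1)$ when that is available.

These two offers are consecutive in her order, so the rule satisfies (G1) and (G3). Deleting rejected offers does not change her choice. Deferred acceptance lowers the bids alternately and stops at exactly these two offers, so the output reveals $\tau$.

For any fixed query, the answer differs from that of an ordinary one-slot girl for at most one value of $\tau$. Finding a uniformly random $\tau$ therefore takes $\Omega(L)$ queries in expectation. ∎

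## 6. ECONOMIC MODELING AND APPLICATIONS

*Contractor – Project*

This is the application for which [2] introduced bids. Contractors are boys, contracting authorities are girls, and bids are prices. With $k$-bit prices and one contractor per project, Theorem 3.6 computes the collusive outcome in expected time $O(n^4(k+\log n)^2)$.

By Pareto optimality, each winner ends at the highest price his authority accepts from him. The low bids still determine who wins. Take one project, two contractors and $L\ge2$. The authority accepts all offers, prefers lower prices, and breaks ties in favour of $b_1$. If $b_1$ accepts only price $L$ while $b_2$ accepts every price, then $M_c$ awards the project to $b_2$ at price $L$. Keeping only the top bids would award it to $b_1$.

*Worker – Firm*

Take workers as boys, firms as girls and salaries as bids, as in [10, 11, 12]. Under Assumptions 2.1 and 2.2, one call to Solve returns the exact worker-optimal stable allocation on the salary grid, with $O(n^3\log^2(nL))$ expected queries. Income effects are allowed. For a fixed salary range and grid spacing $\varepsilon$, the cost is polynomial in $n$ and $\log(1/\varepsilon)$.

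## 7. CONCLUSION AND FURTHER RESEARCH

For strict preferences monotone in the bid, and girls with substitutable, size-monotone choices, we have shown the following:

- The coalition-stable matching can be computed in time polynomial in $n$ and $\log L$, with $O(n^4\log^2(nL))$ expected queries.
- The Gale-Shapley matching has a witness of at most $2n$ offers, which can be found with $O(n^3\log^2(nL))$ expected queries.
- The coalition-stable matching can also be computed with $O(n^2L)$ choice queries.

The following questions remain open here:

- Can the calls to Solve share their work, so that the whole computation takes $n^3$ times a polylogarithmic factor?
- Can a deterministic algorithm match the randomized bounds?
- Can the factor $\log^2(nL)$ be reduced to $\log(nL)$?
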